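# The Limits of Byzantine-Robust and Differentially Private Federated Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent federated methods provide differential privacy and tolerate Byzantine clients while bounding heterogeneity at the initial point only. Their analysis assumes $L$-smooth losses. We determine for which smoothness classes such a one-point bound is enough.

Suppose each loss has curvature at most $\ell(\|\nabla f_i\|)$. As the number of clients grows and the Byzantine fraction shrinks, the best attainable gradient norm tends to zero **if and only if** $\int^\infty ds/\ell(s)=\infty$. If the integral converges, a single Byzantine client, or privacy alone, creates a positive error floor, whose limit we compute exactly. If it diverges, we find the minimax error up to universal constants.

For $(L_0,L_1)$-smooth losses the minimax error is $(1+o(1))L_1F^0/\log(1/\rho)$, where $F^0$ is the initial gap and $\rho\approx(\delta_{\rm byz}+\sqrt{d/n})/\varepsilon$. Exponentially many clients are therefore necessary, even for the one-dimensional exponential loss. Our upper bounds use at most one uploaded bit per client in expectation, and our lower bounds cover fully interactive protocols. Polynomial rates return if a small fraction of regular clients may be down-weighted.

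## 1 Introduction

Federated learning must protect the data of its clients and survive clients that send arbitrary messages. Both goals limit the influence of any small group of participants. Guarantees therefore usually assume that no small group matters much, through a bound on gradients or on their dissimilarity that holds at every point (Karimireddy et al., 2022; Allouah et al., 2023).

Islamov et al. (2026) showed that a global bound can be avoided. Their method, Byz-Clip21-SGD2M, is locally private and Byzantine-robust, and its guarantee involves heterogeneity only at the starting point $x^0$. They assume $L$-smoothness and suggest extending the analysis to relaxed conditions such as $(L_0,L_1)$-smoothness (Zhang et al., 2020).

Such an extension looks plausible. Consider three requirements: relaxed smoothness, no global heterogeneity bound, and privacy or robustness. Any two are known to be compatible with polynomial rates (Table 1). With a one-point bound, however, smoothness has a second job: it alone controls how fast the clients drift apart. This leads to our question:

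> *For which smoothness classes does a bound at the initial point suffice for private or Byzantine-robust optimization, and what accuracy does it allow?*

**Main Contributions.**

- **A criterion.** The error can vanish exactly when $\int^\infty ds/\ell(s)=\infty$. This is Osgood's condition for solutions of $y'=\ell(y)$ not to blow up. We find the limiting error for every $\ell$ (Corollary 4).
- **Matching bounds.** We give a method and a lower bound that agree up to universal constants (Theorems 1 and 2). For $(L_0,L_1)$-smoothness the error decays logarithmically, and the leading constants agree too. Thus no algorithm extends the known polynomial guarantees to this class.
- **The source of the barrier.** It appears for a standard convex loss and is caused by a fraction of order $\rho$ of the clients. Allowing a polynomially larger fraction to be down-weighted removes it (Theorem 6).

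## 2 Related Works

**Relaxed Smoothness.** Chen et al. (2023) and Li et al. (2023) generalized $(L_0,L_1)$-smoothness and showed that the classical complexity exponents survive in broad classes. The integral of $1/\ell$ appears in the step-size rule of Tyurin (2025), and our Lemma A.1 is a path version of his gradient-growth bound. Khirirat et al. (2024) analyze error feedback under $(L_0,L_1)$-smoothness without a heterogeneity bound.

**Byzantine Robust Optimization.** Bolatov et al. (2026) treat $(L_0,L_1)$-smooth losses under bounded dissimilarity. For $L$-smooth losses, Allouah et al. (2025) show that bounded gradients at initialization improve robustness. Malinovsky et al. (2024) limit Byzantine influence by clipping gradient differences.

**Differentially Private Optimization.** Koloskova et al. (2023) analyze private clipped SGD under $(L_0,L_1)$-smoothness and a global variance bound. Privatizing gradient differences is an established technique (Arora et al., 2023; Murata and Suzuki, 2023). Islamov et al. (2025) remove heterogeneity assumptions for $L$-smooth losses.

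**Private and Robust Methods.** Allouah et al. (2023) and Xiang et al. (2026) prove upper and lower bounds under $L$-smoothness and global dissimilarity. Cheu et al. (2021) show that, up to logarithms, $\rho$ is the error of non-interactive locally private mean estimation under manipulation. We use their observation that one-bit answers to public random queries resist manipulation.

*Table 1. DP = differential privacy, BR = Byzantine robustness.*

| Work | Smoothness | Heterogeneity or variance bound | DP / BR | Decay of the error |
|---|---|---|---|---|
| Khirirat et al. (2024) | $(L_0,L_1)$ | none | neither | polynomial |
| Koloskova et al. (2023) | $(L_0,L_1)$ | global | DP | polynomial |
| Bolatov et al. (2026) | $(L_0,L_1)$ | global | BR | polynomial |
| Islamov et al. (2026) | $L$ | at $x^0$ | both | polynomial |
| **This work** | $(L_0,L_1)$ | at $x^0$ | either or both | logarithmic, sharp constant |
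| **This work** | any $\ell$ | at $x^0$ | either or both | $\Theta(\mathcal E(\rho))$, see (2) |

## 3 Preliminaries

**Problem Formulation.** Among $n$ clients, an unknown set $\mathcal B$ of at most $\delta_{\rm byz}n$ is Byzantine, where $\delta_{\rm byz}<1/2$ and $\delta_{\rm byz}n$ is an integer. This set is fixed before the run. Its members know all losses and all messages sent so far. The other clients form the set $\mathcal G$, of size $G$, and the objective is
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad x\in\mathbb R^d .$$

A *protocol* runs for a finite number of rounds. In each round the server sends a query to each client and receives a reply. Messages are bit strings of any finite length, the parties have independent randomness, and local computation is unrestricted. The server finally outputs a point $\hat x$.

**Differential Privacy.** A protocol is *locally $(\varepsilon,\delta)$-private* if, for every client, every server strategy and every two losses $h,h'$ of that client, the laws of its transcript satisfy $P_h(S)\le e^\varepsilon P_{h'}(S)+\delta$ for all events $S$. The whole local loss is protected, as it is by the clipped Gaussian messages of Islamov et al. (2026).

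**Assumptions.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and let $B,F^0>0$.

**Assumption 1 ($\ell$-smoothness).** Each $f_i$, $i\in\mathcal G$, has a locally Lipschitz gradient, and for every $x$,
$$\limsup_{y\to x}\frac{\|\nabla f_i(y)-\nabla f_i(x)\|}{\|y-x\|}\le \ell(\|\nabla f_i(x)\|).$$

The choice $\ell\equiv L$ gives $L$-smoothness, and $\ell(s)=L_0+L_1s$ gives $(L_0,L_1)$-smoothness.

**Assumption 2 (one-point bounds).** $\max_{i\in\mathcal G}\|\nabla f_i(x^0)\|\le B$ and $f(x^0)-\inf f\le F^0$.

If the initial dissimilarity $\max_i\|\nabla f_i(x^0)-\nabla f(x^0)\|$ is at most $\zeta$, one can take $B=\zeta+\|\nabla f(x^0)\|$.

**Minimax Error.** Fix a failure probability $\alpha\le1/10$ with $\log(1/\alpha)\le n^{1/7}$, and put $\iota=d+\log(1/\alpha)$. We treat two regimes together.

- **Private:** $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/n^2$ and $\delta_{\rm byz}\ge0$. Here $\rho=(\delta_{\rm byz}+\sqrt{\iota/n})/\varepsilon$.
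- **Non-private:** there is no privacy constraint and $\delta_{\rm byz}n\ge1$. Here $\rho=\delta_{\rm byz}$.

We assume $\rho\le1$. Let $\mathrm{Err}$ be the infimum of the numbers $a$ for which some protocol guarantees $\|\nabla f(\hat x)\|\le a$ with probability at least $1-\alpha$, for all losses satisfying Assumptions 1–2 and all attacks.

Limits as $\rho\to0$ keep $\ell,B,F^0$ fixed and are uniform in the other parameters. Note that $\rho\to0$ forces $n\to\infty$. The letter $C$ denotes universal constants.

## 4 Algorithm Design

**Safe Distance.** For $M\ge B$, define
$$D(M)=\int_B^M\frac{ds}{\ell(s)}. \tag{1}$$
No regular gradient can exceed $M$ along a path of length $D(M)$ from $x^0$ (Lemma A.1). The method chooses $M$ and travels exactly this distance.

**Step Sizes and Clipping.** We split $[B,M]$ into intervals of equal length $\tau$ and take one normalized step per interval. Every regular gradient then changes by at most $\tau$ per step, however large the curvature becomes. Clipping these changes at $\tau$ causes no bias.

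**One-Bit Messages.** For $\|v\|\le1$ and $\omega\in\{\pm1\}^d$, we use the classical Riesz product $\psi(v,\omega)=\operatorname{Im}\prod_{k=1}^d(1+\mathrm i\,v_k\omega_k)$. It satisfies $|\psi|\le\prod_k(1+v_k^2)^{1/2}\le\sqrt e$. Expanding the product gives $\mathbb E[\psi(v,\omega)\,\omega]=v$ for uniform $\omega$.

**Privacy Budget.** Clients are contacted independently in each round. On its $j$-th contact a client spends $\varepsilon_j=\varepsilon/(j(j+1))$. It never exhausts its budget, so sampling stays unbiased even when the adversary steers the iterates.

> **Algorithm 1.** Input: $M>B$. Set $T=\lceil1/\rho\rceil$, $\tau=(M-B)/T$, $\tau_0=B$, $\tau_t=\tau$ for $t\ge1$, and $g^{-1}=0$.
>
> For $t=0,\dots,T-1$:
> 1. Contact each client independently with probability $\tau_t/M$. Send it $x^t$, $x^{t-1}$ and a fresh uniform $\omega_i\in\{\pm1\}^d$.
> 2. A regular client, on its $j_i$-th contact, computes $c_i^t=\operatorname{clip}_{\tau_t}\big(\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big)$, with $\nabla f_i(x^{-1}):=0$. It returns a random sign $y_i$ with mean $\frac{\varepsilon_{j_i}}5\psi(c_i^t/\tau_t,\omega_i)$.
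> 3. Set $g^t=g^{t-1}+\frac{5M}{n}\sum_{i\text{ contacted}}y_i\omega_i/\varepsilon_{j_i}$. Invalid replies count as $+1$.
> 4. Set $x^{t+1}=x^t-\gamma_t\,g^t/\|g^t\|$, where $\gamma_t=D(B+(t+1)\tau)-D(B+t\tau)$.
>
> Output the iterate $x^t$, $t<T$, with the smallest $\|g^t\|$.

Here $\operatorname{clip}_\tau$ is the projection onto the ball of radius $\tau$. If $g^t=0$, any unit direction may be used. In the non-private regime, all clients send $c_i^t$, and the server clips the replies at $\tau_t$ and adds their average to $g^{t-1}$.

## 5 Theoretical Analysis

All proofs are in the appendix.

**Theorem 1 (upper bound).** *Let Assumptions 1–2 hold and let $M>B$. With probability at least $1-\alpha$, Algorithm 1 satisfies*
$$\|\nabla f(\hat x)\|\le\frac{F^0}{D(M)}+C\rho M,\qquad f(\hat x)\le f(x^0)+C\rho MD(M).$$
*In the private regime it is locally $(\varepsilon,0)$-private, and each client uploads at most one bit in expectation.*

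To balance the two terms, let $M_\rho>B$ be the unique solution of $\rho MD(M)=F^0$, and set
$$\mathcal E(\rho)=\rho M_\rho=\frac{F^0}{D(M_\rho)}. \tag{2}$$
Theorem 1 gives $\mathrm{Err}\le C\mathcal E(\rho)$. Since $M_\rho$ decreases in $\rho$, we have $c\,\mathcal E(\rho)\le\mathcal E(c\rho)\le\mathcal E(\rho)$ for $0<c\le1$.

**Theorem 2 (lower bound).** *For each $\eta\in(0,1)$ there are $c_\eta\in(0,1)$ and $n_\eta$, depending only on $\eta$, with the following property. If $n\ge n_\eta$ and*
$$4\rho B\le\mathcal E(\rho)\le\min\Big\{B,\sqrt{c_\eta\,\ell(0)F^0}\Big\}, \tag{3}$$
*then $\mathrm{Err}\ge(1-\eta)\,\mathcal E(c_\eta\rho)$.*

If $D(\infty)=\infty$, condition (3) holds for all small $\rho$. The constant $c_\eta$ sits inside $\mathcal E$, which is why the theorem is asymptotically exact when $\mathcal E$ decays logarithmically.

The next bound needs no such condition and uses a single client.

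**Proposition 3.** *In both regimes,*
$$\mathrm{Err}\ge\min\Big\{\Big(1-\frac2{n-1}\Big)B,\ \frac{F^0}{D(4nB)}\Big\}.$$
*In the private regime this remains true with a trusted server, when only $\hat x$ must be private with respect to the loss of one client.*

**Corollary 4 (the criterion).** *For every $\ell$,*
$$\lim_{\rho\to0}\mathrm{Err}=\min\Big\{B,\ F^0\Big/\int_B^\infty\frac{ds}{\ell(s)}\Big\}.$$
*The limit is zero exactly when the integral diverges. In that case $\mathcal E(\rho)/C\le\mathrm{Err}\le C\mathcal E(\rho)$ for all sufficiently small $\rho$.*

**Remark (stochastic gradients).** Theorem 1 also holds for unbiased stochastic gradients with variance at most $\sigma^2$, using fresh batches of size $\lceil(T\sigma/(\rho M))^2\rceil$. The lower bounds hold even with exact gradients.

**Comparison to prior work.** For $\ell\equiv L$, take $B=\zeta+\sqrt{2LF^0}$ and $M=B+\sqrt{LF^0/\rho}$. Theorem 1 gives $\|\nabla f(\hat x)\|^2=O(\rho LF^0+\rho^2\zeta^2)$.

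With exact gradients, Islamov et al. (2026) bound the average squared gradient norm by $\widetilde O\big((LF^0+\zeta^2)(R+R^{2/3})\big)$, where $R$ is of order $(\sqrt{d/n}+\sqrt{\delta_{\rm byz}d})/\varepsilon$. Theorem 1 is thus sharper already in their setting, although their method does not need large batches. Our focus is on unbounded $\ell$, where we know of no earlier private or robust guarantee under a one-point bound.

**Main Challenges in the Analysis.** A sharp lower bound needs an objective whose gradient keeps almost the same norm everywhere, except in a small ball whose position only a hidden minority knows. To move that ball, the minority needs large curvature, which Assumption 1 permits only where its gradients are large.

We therefore use two small groups whose gradients grow at the maximal rate in opposite directions. They cancel in $f$. Beyond distance $D(M)$, one group has enough curvature available to move the minimizer without being detected.

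### 5.1 Special Cases

**Corollary 5.** *Let $\ell(s)=L_0+L_1s^q$ with $L_0,L_1>0$. As $\rho\to0$,*
$$\mathrm{Err}=\begin{cases}\Theta\Big(\big((1-q)L_1F^0\big)^{\frac1{2-q}}\,\rho^{\frac{1-q}{2-q}}\Big),&0<q<1,\\[4pt](1+o(1))\,\dfrac{L_1F^0}{\log(1/\rho)},&q=1,\\[8pt](1+o(1))\min\{B,\ F^0/D(\infty)\},&q>1,\text{ where }D(\infty)<\infty.\end{cases}$$

**$(L_0,L_1)$-smoothness.** To guarantee a small gradient norm $a$ under local privacy, it is necessary and sufficient that
$$n\ge\frac{\iota}{\varepsilon^2}\,e^{(2+o(1))L_1F^0/a}\qquad\text{and}\qquad\delta_{\rm byz}\le\varepsilon\,e^{-(1+o(1))L_1F^0/a}.$$

The barrier is also visible at finite $n$, because $F^0/D(4nB)\ge L_1F^0/\log(4n)$. Take a billion clients, one of them Byzantine, and $B\ge L_1F^0$. By Proposition 3, no protocol guarantees a gradient norm below $L_1F^0/23$.

**Down-weighting a few clients.** Let $\operatorname{res}_\beta(x)$ be the minimum of $\|\frac1G\sum_{i\in\mathcal G}\mu_i\nabla f_i(x)\|$ over weights $\mu_i\in[0,1]$ that equal $1$ for all but at most $\beta G$ clients. Thus $\operatorname{res}_0(x)=\|\nabla f(x)\|$.

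**Theorem 6.**

*(a) Let $d=1$ and $x^0=0$, and allow only the losses $f_i(x)=e^{a_ix}$ with $|a_i|\le1$. If $\rho$ is small enough and $0\le\beta\le\rho/40000$, no protocol guarantees*
$$\operatorname{res}_\beta(\hat x)<\frac1{200\log(1/\rho)}$$
*with probability $1-\alpha$.*

*(b) Let the regular losses be nonnegative and $(L_0,L_1)$-smooth, with $f(x^0)\le F^0$. For every $d$ and $\beta\in[\rho,1]$, some protocol guarantees, with probability at least $1-\alpha$,*
$$\operatorname{res}_\beta(\hat x)\le C\Big(\sqrt{\rho L_0F^0}+L_1F^0\sqrt{\rho/\beta}\Big).$$

The losses in (a) are those of boosting, and of Poisson regression with zero counts. Those used in the proof also satisfy $f_i''\le f_i-\inf f_i$. Hence (a) excludes polynomial rates under the loss-based smoothness condition of Alimisis et al. (2025) as well. The protocol in (b) runs Algorithm 1 on truncated losses, a standard device of robust statistics.

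## 6 Conclusion and Limitations

A bound at the initial point supports private or Byzantine-robust optimization exactly when gradients cannot blow up within a finite distance. $(L_0,L_1)$-smoothness meets this condition, but at an exponential price.

The results concern the worst case, and we report no experiments. Several questions remain: (i) the leading constant when $\mathcal E$ decays polynomially; (ii) the optimal number of stochastic gradients; (iii) the dependence on large $\varepsilon$; (iv) the optimal dependence on $\beta$ in Theorem 6(b).

# Appendix

## A Useful Lemmas

Let $\Gamma:[0,D(\infty))\to[B,\infty)$ be the inverse of $D$, so that $\Gamma(0)=B$ and $\Gamma'=\ell(\Gamma)$.

**Lemma A.1.** *Let $h$ be $\ell$-smooth, and let $x(\cdot)$ be a unit-speed polygonal path with $\|\nabla h(x(0))\|\le B$. For $0\le s\le t<D(\infty)$,*
$$\|\nabla h(x(t))\|\le\Gamma(t),\qquad\|\nabla h(x(t))-\nabla h(x(s))\|\le\Gamma(t)-\Gamma(s).$$

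*Proof.* The map $g(t)=\nabla h(x(t))$ is locally Lipschitz, with $\|g'\|\le\ell(\|g\|)$ almost everywhere. Put $y(t)=B+\int_0^t\ell(\|g\|)$. Then $\|g\|\le y$, so $y'\le\ell(y)$ and $D(y(t))\le t$. This proves the first claim. The second follows from $\|g'\|\le\ell(\Gamma)=\Gamma'$. ∎

A client is described by its *kernel*: the probability $P(y\,\|\,q)$ of the reply sequence $y$ given the query sequence $q$. A nonnegative function is a kernel exactly when it sums to one over $y$ and the marginal of the first $t$ replies depends only on the first $t$ queries, for each $t$. Drawing a client's loss at random mixes its kernels linearly. When the clients run independent kernels, the probability of a transcript is a server factor times the product of these kernels.

The next lemma is a form of the coupling theorem of Lanzenberger and Maurer (2020).

**Lemma A.2.** *Suppose that, against every server strategy, the kernels $P$ and $Q$ produce transcripts at total variation distance at most $\kappa>0$. Then $P-Q=\kappa(A-A')$ for some kernels $A,A'$.*

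*Proof.* On complete transcripts put $W=(P-Q)_+$. On shorter histories $H$, define recursively $W(H)=\sup_q\sum_yW(H,q,y)$. Backward induction shows that $W(H)\le P(H)$ and that $W(\emptyset)$ is the supremum of the total variation distance over deterministic strategies. Thus $W(\emptyset)\le\kappa$.

Let $A$ answer the query $q$ after history $H$ with probabilities proportional to $W(H,q,\cdot)$, and arbitrarily if these all vanish. On a complete transcript with $W>0$, each factor of $A$ is at least $W(H,q,y)/W(H)$. Telescoping gives $\kappa A\ge(P-Q)_+$.

Hence $A'=A-(P-Q)/\kappa$ is nonnegative. It satisfies the linear constraints that define a kernel. ∎

The lower bounds rest on the following lemma. Its attack is an interactive counterpart of the one of Cheu et al. (2021). Comparing transcripts one client at a time follows Joseph et al. (2019).

**Lemma A.3 (hidden minority).** *Let $0<c\le10^{-4}$, $\xi\in(0,1)$ and $n\ge n_0(c,\xi)$. There is a number $p$ with $c\rho\le p\le2\min\{c,\rho\}$ for which the following holds.*

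*Take any losses $h_\circ$, $h_-$, $(h_v)_{v\in\mathcal V}$ and any disjoint Borel sets $(S_v)_{v\in\mathcal V}$, where $3^d\le|\mathcal V|<\infty$. Call an instance $v$-typical if the fractions of regular clients holding $h_v$ and $h_-$ both lie in $[(1-\xi)p,(1+\xi)p]$, and the other regular clients hold $h_\circ$. Then no protocol outputs $\hat x\in S_v$ with probability at least $1-\alpha$ for all $v$, all $v$-typical instances and all attacks.*

*Proof.* Suppose such a protocol exists.

**Non-private regime.** Let $k=\lceil c\delta_{\rm byz}n\rceil\le\delta_{\rm byz}n$ and $p=k/(n-k)$. The bounds on $p$ hold for large $n$. Fix $v\ne v'$. Let three groups of $k$ clients run the protocol with $h_v$, $h_{v'}$ and $h_-$, and let the rest use $h_\circ$.

If the second group is Byzantine, the instance is $v$-typical. If the first is Byzantine, it is $v'$-typical. The output has the same law in both cases, a contradiction.

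**Private regime.** Let $p=c\rho$. Give each regular client, independently, the loss $h_v$, $h_-$ or $h_\circ$ with probabilities $p$, $p$ and $1-2p$. Denote the resulting kernel of client $i$ by $\bar P_{i,v}$.

We have $np\ge c\sqrt n$ and $\log(1/\alpha)\le n^{1/7}$. By the Chernoff bound, for large $n$ any population of at least $n/2$ such clients is $v$-typical with probability at least $1-\alpha/10$.

*Case 1: $\delta_{\rm byz}\ge\sqrt{\iota/n}$.* Here $p\varepsilon\le2c\delta_{\rm byz}$. Fix $v\ne v'$. Privacy bounds the total variation distance between the transcripts for $h_v$ and $h_{v'}$ by $\varepsilon+\delta\le2\varepsilon$. Lemma A.2 gives $\bar P_{i,v}-\bar P_{i,v'}=2p\varepsilon(A_i-A_i')$. Define $\theta$ by $\theta=2(1-\theta)p\varepsilon$. Then
$$(1-\theta)\bar P_{i,v}+\theta A_i'=(1-\theta)\bar P_{i,v'}+\theta A_i .$$

Each side describes a client that is Byzantine with probability $\theta\le4c\delta_{\rm byz}$. By Markov's inequality, the Byzantine budget is exceeded with probability at most $4c$. The common law of $\hat x$ therefore gives each of $S_v$ and $S_{v'}$ probability at least $1-4c-1.1\alpha>1/2$, a contradiction.

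*Case 2: $\delta_{\rm byz}<\sqrt{\iota/n}$.* Here $np^2\varepsilon^2\le4c^2\iota$. Use no Byzantine clients. Let $\mathbb P_v$ be the joint law of the transcript and the output, so that $\mathbb P_v(S_v)\ge1-1.1\alpha$. Fix $v'$. Since $|\mathcal V|-1\ge2^d$, some $v\ne v'$ has
$$\mathbb P_{v'}(S_v)\le1.1\,\alpha\,2^{-d}.$$
The log-likelihood ratio of $\mathbb P_v$ to $\mathbb P_{v'}$ is $Z=\sum_iZ_i$, where $Z_i=\log(\bar P_{i,v}/\bar P_{i,v'})$.

Let $E_i$ be the event that the four kernels of client $i$, for $h_\circ,h_-,h_v,h_{v'}$, agree within a factor $e^{2\varepsilon}$ on the transcript. Regard the server and the other clients, behaving as under $\mathbb P_v$, as one server strategy.

For $S=\{P_h>e^{2\varepsilon}P_{h'}\}$, privacy gives $P_h(S)\le e^{-\varepsilon}P_h(S)+\delta$. Hence $P_h(S)\le2\delta/\varepsilon$, and by privacy again $S$ has probability at most $7\delta/\varepsilon$ under any loss. There are twelve ordered pairs $(h,h')$. So $E_i$ fails with probability at most $84/n^2$ under every mixture of the four kernels.

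On $E_i$ we have $|Z_i|\le p(e^{2\varepsilon}-1)\le7p\varepsilon\le1$. Moreover, $\mathbb E_v[e^{-Z_i}\mathbf 1_{E_i}]$ is the probability of $E_i$ when client $i$ alone switches to $\bar P_{i,v'}$. The inequality $z\le1-e^{-z}+z^2$, valid for $|z|\le1$, now gives
$$\mathbb E_v[Z_i\mathbf 1_{E_i}]\le 84/n^2+49p^2\varepsilon^2 .$$

Let $E=\bigcap_iE_i$, so $\mathbb P_v(E^c)\le84/n$. For large $n$,
$$\mathbb E_v[Z\mathbf 1_E]\le\frac{84}n+49np^2\varepsilon^2+7np\varepsilon\cdot\frac{84}n\le196c^2\iota+0.1 .$$

On the other hand, $\mathbb P_v(E\cap S_v)\ge0.85$. Apply the log-sum inequality on $E\cap S_v$ and on $E\setminus S_v$, and use $t\log t\ge-1/e$. This yields
$$\mathbb E_v[Z\mathbf 1_E]\ge0.85\log\frac{2^d}{1.1\alpha}-\frac2e\ge0.58\,\iota-0.82 .$$
Since $\iota\ge3.3$, the two bounds contradict each other. ∎

## B Proof of Theorem 1

**Privacy and communication.** The mean of a client's $j$-th bit is at most $\sqrt e\,\varepsilon_j/5\le\varepsilon_j/3$ in absolute value. Its likelihood ratio between any two losses is therefore at most $(1+\varepsilon_j/3)/(1-\varepsilon_j/3)\le e^{\varepsilon_j}$. Since $\sum_j\varepsilon_j=\varepsilon$, the protocol is locally $(\varepsilon,0)$-private.

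The number $N_i$ of contacts of client $i$ has mean $\sum_t\tau_t/M\le1$.

**Clipping is inactive.** The path from $x^0$ to $x^t$ has length $D(B+t\tau)$, whatever the adversary does. By Lemma A.1, each regular gradient has norm at most $M$ along the path and varies by at most $\tau$ within a step. Defining $c_i^t$ also for uncontacted clients, we get $\sum_{s\le t}c_i^s=\nabla f_i(x^t)$.

**Tracking error.** We claim that, with probability at least $1-\alpha$,
$$e_\star:=\max_{t<T}\|g^t-\nabla f(x^t)\|\le C\rho M. \tag{4}$$
The vector $\frac1n\sum_{i\in\mathcal G}\nabla f_i(x^t)$ is within $\delta_{\rm byz}M$ of $\nabla f(x^t)$. In the non-private regime, Byzantine replies add at most $\delta_{\rm byz}\sum_t\tau_t\le\delta_{\rm byz}M$, which proves (4).

In the private regime, define
$$V=\sum_{\text{contacts}}\varepsilon_j^{-2}\le\frac4{\varepsilon^2}\sum_iN_i^5,\qquad W=\sum_{\text{Byzantine contacts}}\varepsilon_j^{-1}\le\frac2\varepsilon\sum_{i\in\mathcal B}N_i^3 .$$
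The $N_i$ are independent and $\Pr(N_i\ge j)\le1/j!$. So their fifth moments are bounded by a universal constant. Also, with probability at least $1-\alpha/6$, all of them are at most $J=\lceil C\log(n/\alpha)\rceil=O(n^{1/7})$.

Apply the multiplicative Chernoff bound to $\min(N_i,J)^5$ and to $\min(N_i,J)^3$, each with failure probability $\alpha/6$. With probability at least $1-\alpha/2$,
$$V\le\frac{C\big(n+J^5\log\frac1\alpha\big)}{\varepsilon^2}\le\frac{C'n}{\varepsilon^2},\qquad W\le\frac{C\big(\delta_{\rm byz}n+J^3\log\frac1\alpha\big)}{\varepsilon}\le C'\rho n. \tag{5}$$
The last step uses $J^3\log(1/\alpha)=O(\sqrt{n\log(1/\alpha)})$.

Let $I_{i,s}$ indicate that client $i$ is contacted in round $s$. The vector $\frac nM\big(g^t-\frac1n\sum_{i\in\mathcal G}\nabla f_i(x^t)\big)$ equals
$$\sum_{s\le t}\sum_{i\in\mathcal G}\Big(I_{i,s}-\frac{\tau_s}M\Big)\frac{c_i^s}{\tau_s}\;+\sum_{\substack{\text{regular}\\\text{contacts}}}\Big(\frac{5y\omega}{\varepsilon_j}-\frac{c_i^s}{\tau_s}\Big)\;+\sum_{\substack{\text{Byzantine}\\\text{contacts}}}\frac{5y\omega}{\varepsilon_j},$$
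where contacts are counted up to round $t$. Project onto a fixed unit vector $\nu$, and note that $\langle\nu,\omega\rangle$ is $1$-sub-Gaussian. Each bound below holds for all $t$ at once on the event (5), apart from an event of probability $e^{-5\iota}$.

1. The first sum is a martingale with increments at most $1$ and total conditional variance at most $n$. Freedman's inequality bounds it by $C\sqrt{n\iota}$, since $\iota\le n$.
2. The second is a martingale whose increments, given the contact, are sub-Gaussian with parameter $C/\varepsilon_j$. The maximal inequality for the associated exponential supermartingale bounds it by $C\sqrt{n\iota}/\varepsilon$.
3. The third is at most $5\sum|\langle\nu,\omega\rangle|/\varepsilon_j$, whatever the replies are. The conditional means of these terms sum to at most $5W$. Their centered sum is bounded as in item 2.

A union bound over a $1/2$-net of the sphere, of size at most $5^d$, proves (4).

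**Descent.** On the segment from $x^t$ to $x^{t+1}$, the gradient of $f$ is within $e_\star+\tau$ of $g^t$. Hence
$$f(x^{t+1})\le f(x^t)-\gamma_t\big(\|g^t\|-e_\star-\tau\big).$$
Summing, and using $\sum_t\gamma_t=D(M)$, gives
$$\min_t\|g^t\|\le \frac{F^0}{D(M)}+e_\star+\tau,\qquad \max_tf(x^t)\le f(x^0)+D(M)(e_\star+\tau).$$
Both claims follow from (4) and $\tau\le\rho M$. ∎

**Stochastic gradients.** With batches of size $m$, run the tracking argument with $c_i^t$ replaced by the conditional mean of the clipped stochastic difference. Clipping is nonexpansive, so this mean is within $2\sigma/\sqrt m$ of the exact difference. This adds at most $2T\sigma/\sqrt m\le2\rho M$ to $e_\star$, which proves the remark in Section 5.

## C Proofs of the Lower Bounds

Take $x^0=0$. For $M\ge B$, let $w_M:\mathbb R\to\mathbb R$ satisfy $w_M(0)=0$ and
$$w_M'(t)=\begin{cases}B,&t\le0,\\ \Gamma(t),&0\le t\le D(M),\\ M,&t\ge D(M).\end{cases}$$
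Both functions $x\mapsto\pm w_M(x_1)$ are $\ell$-smooth and have gradient norm $B$ at the origin.

### C.1 Proof of Theorem 2

**A cone with a movable apex.** Put $\kappa=\eta/8$. For $b,\lambda>0$, let $u$ be the Huber function with $\nabla u(y)=\operatorname{clip}_b(6by/\lambda)$.

Put $\Lambda=4\lambda/\kappa$. Choose a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|y\|\le2\lambda$ and $0$ for $\|y\|\ge\Lambda$, with $\|\nabla\chi\|\le\kappa/\lambda$ and $\|\nabla^2\chi\|\le C/\lambda^2$.

Let $\mathcal V$ be a maximal $1/3$-separated subset of the unit ball. Comparing volumes gives $|\mathcal V|\ge3^d$. For a center $z$ and $v\in\mathcal V$, define
$$u_\circ(x)=u(x-z),\qquad u_v(x)=u\big(x-z-\lambda\chi(x-z)v\big),\qquad S_v=\{x:\|x-z-\lambda v\|<\lambda/6\}.$$
The sets $S_v$ are disjoint.

The Jacobian of the inner map of $u_v$ is within $\kappa$ of the identity. If the value of that map has norm below $\lambda/6$, then $\|x-z\|<2\lambda$, so $\chi=1$ and $x\in S_v$. Therefore
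$$\|\nabla u_v\|\le(1+\kappa)b\ \text{ everywhere},\qquad\|\nabla u_v\|\ge(1-\kappa)b\ \text{ outside }S_v. \tag{6}$$

The difference $u_v-u_\circ$ vanishes for $\|x-z\|\ge\Lambda$ and has gradient norm at most $3b$. By the chain rule, $u_\circ$ and $u_v-u_\circ$ are $(C_1b/\lambda)$-smooth for a universal $C_1\ge1$.

**Parameters.** Set
$$c=\min\Big\{10^{-4},\frac\kappa{16}\Big\},\qquad c'=\frac{\kappa^2}{48C_1},\qquad \xi=\frac{\kappa c'}{14},\qquad c_\eta=cc'.$$
Take $n_\eta=n_0(c,\xi)$ and $p$ from Lemma A.3. Then $p\le\kappa/8$ and $c_\eta\rho\le c'p\le\rho$.

Let $M=M_{c'p}$ and $D=D(M)$, and put
$$b=(1-4\kappa)\,c'pM=(1-4\kappa)\frac{F^0}D,\qquad\lambda=4C_1b\Big(\frac D{pM}+\frac1{\ell(0)}\Big),\qquad z=(D+2\Lambda)e_1 .$$
By (3) and monotonicity, $M\ge4B$, $b\le B$ and $b^2\le c'\ell(0)F^0$.

**The losses.** Define
$$h_\circ=u_\circ,\qquad h_-(x)=-w_M(x_1),\qquad h_v(x)=w_M(x_1)+\frac{u_v(x)-u_\circ(x)}p .$$
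All have gradient norm at most $B$ at the origin. The function $h_\circ$ is $\ell(0)$-smooth by the choice of $\lambda$, and $h_-$ is $\ell$-smooth.

For $h_v$ it remains to check the ball $\|x-z\|\le\Lambda$. Near this ball, $w_M$ is linear with slope $M$, so $\|\nabla h_v\|\ge M-3b/p\ge M/2$. The curvature there is at most
$$\frac{C_1b}{p\lambda}\le\frac M{4D}\le\ell(M/2),$$
because $D\ge\int_{M/4}^{M/2}ds/\ell(s)\ge M/(4\ell(M/2))$. Thus Assumption 1 holds.

**The objective.** Consider a $v$-typical instance, in which fractions $p_+$ and $p_-$ of the regular clients hold $h_v$ and $h_-$. Then
$$f-u_v=-(p_++p_-)u_\circ+(p_+-p_-)w_M(x_1)+\Big(\frac{p_+}p-1\Big)(u_v-u_\circ).$$
Since $pM\le2b/c'$, the gradient of the right side has norm at most $4pb+2\xi pM+3\xi b\le\kappa b$. By (6), $f$ is $(1+2\kappa)b$-Lipschitz, and $\|\nabla f\|\ge(1-2\kappa)b$ outside $S_v$.

The function $u_v$ grows like $b\|x\|$, so $f$ has a minimizer. It lies in $S_v$, and hence within $D+3\Lambda$ of the origin. Furthermore,
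$$3\Lambda b=\frac\kappa{c'}\Big(\frac{b^2D}{pM}+\frac{b^2}{\ell(0)}\Big)\le2\kappa F^0 .$$
It follows that
$$f(0)-\inf f\le(1+2\kappa)(1-4\kappa+2\kappa)F^0\le F^0,$$
so Assumption 2 holds.

A protocol with error below $(1-2\kappa)b$ would output a point of $S_v$, with probability at least $1-\alpha$, on every $v$-typical instance. Lemma A.3 rules this out. Therefore
$$\mathrm{Err}\ge(1-2\kappa)(1-4\kappa)\,\mathcal E(c'p)\ge(1-\eta)\,\mathcal E(c_\eta\rho).\qquad∎$$

### C.2 Proof of Proposition 3

Let $b$ be the claimed bound. Take $G=n$ in the private regime and $G=n-1$ otherwise. Give $G-2$ regular clients the loss $-\frac{G}{G-2}bx_1$, whose slope is at most $B$ in absolute value. Give one regular client the loss $w_{4nB}(x_1)$. The last regular client holds $-w_K(x_1)$, where $K\in\{B,3nB\}$.

The objective depends on $t=x_1$ only, and
$$f'(t)=-b+\frac{w'_{4nB}(t)-w'_K(t)}G .$$
For both values of $K$, we have $f'\ge-b$ everywhere, $f'=-b$ for $t\le0$, and $f'\ge0$ for $t\ge D(4nB)$. The initial gap is therefore at most $bD(4nB)\le F^0$.

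If $K=3nB$, then $f'=-b$ for all $t\le D(3nB)$. If $K=B$, then $f'\ge2B-b\ge b$ for all $t\ge D(3nB)$. So the two instances have no common point with gradient norm below $b$.

The instances differ in one client. If $\hat x$ is private, success on both would imply $1-\alpha\le e^\varepsilon\alpha+\delta$, which is false. In the non-private regime, let two clients run the protocol with $K=B$ and $K=3nB$. Either one may be the Byzantine client, so success on both instances is again impossible. ∎

## D Proofs in Special Cases

**Proof of Corollary 4.** Outputting $x^0$ shows that $\mathrm{Err}\le B$. Theorem 1 gives $\limsup_{\rho\to0}\mathrm{Err}\le F^0/D(M)$ for every fixed $M$, and we let $M\to\infty$. Proposition 3 gives the matching lower limit.

As $\rho\to0$, we have $M_\rho\to\infty$. If $D(\infty)=\infty$, then also $\mathcal E(\rho)\to0$, so (3) eventually holds. Theorem 1, and Theorem 2 with $\eta=1/2$, then give the last claim. ∎

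**Proof of Corollary 5.** For $q<1$ we have $D(M)\sim M^{1-q}/((1-q)L_1)$. Solving $\rho MD(M)=F^0$ and applying Corollary 4 gives the stated rate. For $q>1$ the integral converges, and Corollary 4 applies directly.

For $q=1$,
$$D(M)=\frac1{L_1}\log\frac{L_0+L_1M}{L_0+L_1B}.$$
Theorem 1 with $M=B/(\rho\log^2(1/\rho))$ gives the upper bound. For every fixed $c>0$ we have $\log M_{c\rho}\sim\log(1/\rho)$, so $\mathcal E(c\rho)\sim L_1F^0/\log(1/\rho)$. Apply Theorem 2 and let $\eta\to0$. ∎

**Proof of Theorem 6(a).** Use Lemma A.3 with $c=10^{-4}$ and $\xi=1/2$, and put $X=\log(1/p)$. Take
$$h_\circ(x)=h_-(x)=e^{-x/X},\qquad h_a(x)=e^{ax},\qquad S_a=(0.9X/a,\ 1.1X/a),\qquad a\in\{1,\tfrac12,\tfrac14\}.$$
The three intervals are disjoint. Since $\beta\le p/4$, every admissible weighted derivative of an $a$-typical instance has the form
$$-\frac mXe^{-x/X}+p'ae^{ax},\qquad m\in[\tfrac12,1],\quad p'\in[\tfrac p4,2p].$$

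For $x\le0.9X/a$, this is at most $-e^{-3.6}/(2X)+2p^{0.1}$. For $x\ge1.1X/a$, it is at least $p^{-0.1}/16-1/X$. Hence, for small $\rho$ and all $x\notin S_a$,
$$\operatorname{res}_\beta(x)\ge\frac1{100X}\ge\frac1{200\log(1/\rho)}.$$
Lemma A.3 completes the proof. ∎

**Proof of Theorem 6(b).** Let $g=\|\nabla f_i(x)\|>0$. Apply Lemma A.1 from $x$, with $g$ in place of $B$, along the direction $-\nabla f_i(x)$. Over a distance $g/(2\ell(3g/2))$ the gradient changes by at most $g/2$. Since $f_i\ge0$, this gives
$$g^2\le4\big(L_0+\tfrac32L_1g\big)f_i(x). \tag{7}$$

Set $H=C_2F^0/\beta$, with a universal $C_2$ chosen below. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,(2-s/H)_+\}$, and let $\tilde f_i=\phi\circ f_i$. Its gradient $\phi'(f_i)\nabla f_i$ vanishes where $f_i\ge2H$. By (7), this gradient has norm at most $\tilde B=\sqrt{8L_0H}+12L_1H$. It is Lipschitz with constant
$$\tilde L=L_0+L_1\tilde B+\tilde B^2/H\le C(L_0+L_1^2H).$$
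The average $\tilde f$ of the truncated losses satisfies $\tilde f\ge0$ and $\tilde f(x^0)\le F^0$.

Run Algorithm 1 on the $\tilde f_i$, with $\ell\equiv\tilde L$, initial bound $\tilde B$, and $M=\tilde B+\sqrt{\tilde LF^0/\rho}$. Then $D=D(M)=\sqrt{F^0/(\rho\tilde L)}$. Using $\tilde B^2\le\tilde LH$ and $\rho\le\beta$,
$$\rho MD\le F^0+\sqrt{\rho HF^0}\le(1+\sqrt{C_2})F^0 .$$

Choose $C_2\ge1+C(1+\sqrt{C_2})$, where $C$ is the constant of Theorem 1. With probability at least $1-\alpha$, that theorem gives
$$\tilde f(\hat x)\le C_2F^0=\beta H,\qquad\|\nabla\tilde f(\hat x)\|\le \frac{C_2F^0}D=C_2\sqrt{\rho\tilde LF^0}.$$

By the first inequality, at most $\beta G$ regular clients have $f_i(\hat x)>H$. The weights $\mu_i=\phi'(f_i(\hat x))$ are therefore admissible, and $\operatorname{res}_\beta(\hat x)\le\|\nabla\tilde f(\hat x)\|$. Substituting the bound on $\tilde L$ finishes the proof. ∎
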